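# Logarithmic iteration bounds for the exchange method with a refined subproblem on generic convex semi-infinite programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

An exchange method solves a semi-infinite program by repeatedly adding a constraint violated by more than a tolerance $\gamma$ and discarding inactive constraints. Gomoto, Yamashita, Okuno and Hayashi refined its subproblem by a quadratic model in the index, and proved finite termination for strictly convex objectives and convex subproblems. In this paper, we bound the number of iterations of their method. We consider convex problems on compact convex sets with a Slater point, whose constraint function has a Lipschitz gradient and a Lipschitz mixed second derivative. Under a regularity condition, the method stops after $O(\log(1/\gamma))$ iterations, whichever violated indices are chosen, with a constant depending on the problem. This condition holds for almost every perturbation of the objective by a linear function and of the constraint by a polynomial in the index. The objective may be linear, the subproblems may be nonconvex, and a doubling rule finds a sufficiently large model parameter. In contrast, for suitable choices of violated indices the traditional exchange method needs $\Omega(1/\gamma)$ iterations on every such problem, if it starts from a nonempty index set whose relaxation is not exact.

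## 1 Introduction

A semi-infinite program (SIP) has finitely many variables and an infinite family of inequality constraints. Such problems arise in approximation, control and engineering design; see the survey [10]. We study the convex problem

$$\mathrm{CSIP}:\quad \underset{x\in X}{\text{minimize}}\ \ f(x)\qquad\text{subject to}\quad g(x,t)\le 0\quad\forall t\in T,\tag{1.1}$$

where $X\subset\mathbb R^n$ and $T\subset\mathbb R^m$ are compact convex sets, and $f$ and $g(\cdot,t)$ are convex.

The traditional exchange method keeps a finite set $E\subset T$ and solves

$$\mathrm{SP}_{\rm ex}(E):\quad \underset{x\in X}{\text{minimize}}\ \ f(x)\qquad\text{subject to}\quad g(x,t)\le0\quad(t\in E).$$

It then discards inactive indices and adds one that is violated by more than $\gamma$. Gomoto, Yamashita, Okuno and Hayashi [8] (see also [13]) replaced this subproblem by

$$\mathrm{SP}_L(E):\quad \underset{x\in X}{\text{minimize}}\ \ f(x)\qquad\text{subject to}\quad \hat g_L(x,t)\le0\quad(t\in E),$$

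where $L>0$ and

$$\hat g_L(x,t):=\max_{s\in T}\Big\{g(x,t)+\nabla_tg(x,t)^\top(s-t)-\frac L2\|s-t\|^2\Big\}.\tag{1.2}$$

They also add the indices obtained from the retained ones by a projected gradient step. Their main result [8, Theorem 3.1] is finite termination, provided that $f$ is strictly convex, $\hat g_L(\cdot,t)$ is convex and $L$ is large enough. Their experiments suggest that the refinement saves iterations, but we know of no proof of this.

Rates are known for related methods when the new index is chosen carefully. Sublinear rates with constraint dropping go back to Topkis [17]. Oustry and Cerulli [14] obtain $O(1/\gamma)$ iterations for strongly convex $f$ and linear constraints, if each new index attains a fixed fraction of the largest violation. For the SIPs dual to total variation minimization, eventual linear convergence holds under nondegeneracy when $g(x,\cdot)$ is maximized exactly [7, 15]. Hnatiuk and Walter [11] obtain linear and quadratic rates in that setting with an adaptive threshold, which is updated by occasional exact maximizations. Seidel and Küfer [16] prove local quadratic convergence for a method that uses exact maximizers and second derivatives and keeps all indices. Objectives that are not strictly convex are commonly handled by adding a regularization or proximal term [2, 12].

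In this paper, we show that the refined method needs no careful choice of index. Under Assumption A below, we prove the following.

1. The method terminates finitely under a condition weaker than strict convexity. Neither convexity of $\hat g_L$ nor knowledge of $L$ is needed, and $n+1$ indices per subproblem suffice (Theorem 3.1).
2. If the problem is regular (Definition 3.1), every run stops after $O(\log(1/\gamma))$ iterations (Theorem 3.2).
3. Regularity holds for almost every perturbation $f(x)+c^\top x$, $g(x,t)+\varphi(t)$, where $\varphi$ is a polynomial of degree at most $2n$ (Theorem 4.1).
4. Without regularity, $O(\gamma^{-\alpha})$ iterations suffice for some $\alpha<1$, if $f$ is strongly convex, $f,g$ are analytic and $X,T$ are semialgebraic (Theorem 3.3).
5. The traditional method, started from a nonempty index set whose relaxation is not exact, needs $\Omega(1/\gamma)$ iterations for some choice of violated indices (Theorem 5.1).

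Thus, in the worst case over the violated indices, the refinement generically gives an exponential saving.

These results have some limitations. We require Lipschitz derivatives on all of $X\times T$, whereas [8] requires a Lipschitz condition only at a Slater point and at an optimum. Our constants depend on the problem and are not uniform in the perturbation. Finally, the results concern exchange methods and do not improve general oracle complexity: the ellipsoid method [9], which queries centers rather than solutions of relaxations, also needs only logarithmically many violated constraints.

The rest of the paper proceeds as follows. Section 2 studies the refined subproblem. Section 3 states the algorithm and proves the upper bounds. Section 4 shows that regularity is generic. Section 5 gives lower bounds and examples, and Section 6 concludes.

## 2 Some properties of $\mathrm{SP}_L(E)$

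In this section, we show that the gradient steps on the indices raise the objective value, and we describe the points at which this progress can stall. The following assumption is in force throughout.

**Assumption A**

(i) *The sets $X$ and $T$ are nonempty, compact and convex. The function $f$ is continuous and convex on $X$, and $g(\cdot,t)$ is convex on $X$ for each $t\in T$.*

(ii) *On a neighborhood of $X\times T$, the gradient $\nabla g$ and the mixed derivative $\nabla^2_{xt}g=\nabla_x(\nabla_tg)\in\mathbb R^{n\times m}$ exist and are Lipschitz continuous.*

(iii) *There are $x_0\in X$ and $\sigma>0$ with $g(x_0,t)\le-\sigma$ for all $t\in T$.*

If $g$ is affine in $x$, then (ii) asks only that its coefficients have Lipschitz gradients.

Let $f^*$ be the optimal value of (1.1). Let $F$ equal $f$ on $X$ and $+\infty$ elsewhere. We write $P$ for the projection onto $T$ and $N_T$ for the normal cone. Fix $M>0$ with $\|\nabla_xg\|\le M$ on $X\times T$, and put $\Lambda:=1+(f(x_0)-\min_Xf)/\sigma$. Define

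$$\ell(x,v,t):=g(v,t)+\nabla_xg(v,t)^\top(x-v).$$

By Schwarz's theorem, $\nabla_t\ell=\nabla_tg(v,t)+\nabla^2_{xt}g(v,t)^\top(x-v)$. Hence $\nabla_t\ell(x,v,\cdot)$ has a Lipschitz constant $L_0$ on $T$ that is valid for all $x,v\in X$. For $g$ affine in $x$, this is the constant used in [8, Proposition 2.4].

The unique maximizer in (1.2) is $\tau_L(x,t):=P(t+L^{-1}\nabla_tg(x,t))$. Put $d_L(x,t):=\tau_L(x,t)-t$. Danskin's theorem and the optimality condition for (1.2) give

$$\nabla_x\hat g_L=\nabla_xg+\nabla^2_{xt}g\,d_L,\qquad \nabla_tg-Ld_L\in N_T(\tau_L).\tag{2.1}$$

Moreover, $\hat g_L\ge g$, and

$$\hat g_L(x,t)=g(x,t)\iff d_L(x,t)=0\iff\nabla_tg(x,t)\in N_T(t).\tag{2.2}$$

A *KKT pair* $(v,\lambda)$ of $\mathrm{SP}_L(E)$ consists of a feasible point $v$ and multipliers $\lambda(t)\ge0$ such that

$$\lambda(t)\hat g_L(v,t)=0\quad(t\in E),\qquad \xi:=-\sum_{t\in E}\lambda(t)\nabla_x\hat g_L(v,t)\in\partial F(v).\tag{2.3}$$

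It is *basic* if at most $n$ multipliers are positive. By Carathéodory's theorem, any KKT pair can be made basic without changing $v$ or enlarging the support of $\lambda$.

For a basic pair, let $t_1,\dots,t_p$ $(0\le p\le n)$ be the support of $\lambda$, and write

$$\lambda_i:=\lambda(t_i),\qquad t_i^+:=\tau_L(v,t_i),\qquad d_i:=t_i^+-t_i,$$

$$\rho:=\Big(\sum_i\lambda_i\|d_i\|^2\Big)^{1/2},\qquad\Phi(x):=f(x)+\sum_i\lambda_ig(x,t_i^+).$$

Fix $\beta>0$. Our analysis rests on the inequality

$$\min_{x\in X}\Phi(x)\ \ge\ f(v)+\beta\rho^2.\tag{2.4}$$

The first proposition shows that it holds for large $L$, even when the subproblem is nonconvex.

**Proposition 2.1** *Let $L\ge L_0+2\beta$ and let $E\subset T$ be finite. Then $\mathrm{SP}_L(E)$ has a global minimizer, every local minimizer belongs to a KKT pair, and every basic KKT pair satisfies (2.4).*

**Proof** Let $x,v\in X$, $t\in T$ and $d=d_L(v,t)$. By (2.1), the definition of $L_0$ and the convexity of $g(\cdot,t+d)$,

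$$\begin{aligned}m_t(x)&:=\hat g_L(v,t)+\nabla_x\hat g_L(v,t)^\top(x-v)\\&=\ell(x,v,t)+\nabla_t\ell(x,v,t)^\top d-\tfrac L2\|d\|^2\\&\le\ell(x,v,t+d)-\beta\|d\|^2\ \le\ g(x,t+d)-\beta\|d\|^2.\end{aligned}\tag{2.5}$$

Taking $x=v=x_0$ shows that $x_0$ is feasible. A global minimizer therefore exists by compactness.

Let $v$ be a local minimizer. If $x\in X$ and $m_t(x)<0$ for all $t\in E$, then $v+s(x-v)$ is feasible for small $s>0$. Hence $f(x)\ge f(v)$ by convexity. Since $m_t(x_0)\le-\sigma$ by (2.5), continuity extends this conclusion to all $x\in X$ with $m_t(x)\le0$ $(t\in E)$. Thus $v$ solves the convex program with the affine constraints $m_t\le0$, for which $x_0$ is a Slater point. The Lagrange multipliers of this program satisfy (2.3).

Finally, for a basic KKT pair and any $x\in X$, (2.3) and (2.5) yield

$$f(v)-f(x)\le-\xi^\top(x-v)=\sum_i\lambda_im_{t_i}(x)\le\sum_i\lambda_ig(x,t_i^+)-\beta\rho^2.$$

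This is (2.4). ■

Fix $L_1>0$. Let $\mathcal L$ be the finite set consisting of $L_1,2L_1,4L_1,\dots$, up to the first term that is at least $L_0+2\beta$. A *state* is a basic KKT pair of some $\mathrm{SP}_L(E)$, with $L\in\mathcal L$, that satisfies (2.4). A *successor* of a state is a point $u\in X$ such that, for some $L'\in\mathcal L$, we have $\hat g_{L'}(u,t_i^+)\le0$ for all $i$.

**Proposition 2.2**

(i) *Every state satisfies $\sum_i\lambda_i\le\Lambda$.*

(ii) *If $u$ is a successor of a state, or is feasible for (1.1), then $f(v)+\beta\rho^2\le\min_X\Phi\le\Phi(u)\le f(u)$.*

(iii) *Let $S\subset T$, $x\in X$ and $\varepsilon\ge0$. If $g(x,\cdot)\le\varepsilon$ on $S$, then some $x'\in X$ satisfies $g(x',\cdot)\le0$ on $S$ and $f(x')\le f(x)+\Lambda\varepsilon$.*

**Proof** Part (i) follows from $f(v)\le\Phi(x_0)\le f(x_0)-\sigma\sum_i\lambda_i$. Part (ii) follows from (2.4) and $g(u,t_i^+)\le0$. For (iii), take $x'=(\sigma x+\varepsilon x_0)/(\sigma+\varepsilon)$. ■

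We call $x\in X$ a *pseudo-solution* if there is a finite, possibly empty, family of $t_i\in T$ and $\lambda_i\ge0$ such that

$$-\sum_i\lambda_i\nabla_xg(x,t_i)\in\partial F(x),\qquad g(x,t_i)=0,\qquad\nabla_tg(x,t_i)\in N_T(t_i).\tag{2.6}$$

Let $\mathcal C$ be the set of pseudo-solutions. Such a point may be infeasible, because the $t_i$ need only be stationary points of $g(x,\cdot)$. By (2.1), (2.2), Carathéodory's theorem and convexity, every pseudo-solution is the point $v$ of a state with $\rho=0$. In particular, a feasible pseudo-solution is optimal.

The next proposition shows that progress can stall only near $\mathcal C$.

**Proposition 2.3** *Consider a sequence of states along which $\rho\to0$ and $v\to\bar x$. Then $\bar x\in\mathcal C$. Suppose also that these states have successors $u\to\bar u$ with $f(\bar u)=f(\bar x)$. Then the segment $[\bar x,\bar u]$ lies in $\mathcal C$, and $f$ is constant on it.*

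**Proof** Pass to a subsequence on which $L,L',p$ are constant, $\lambda_i\to\bar\lambda_i$ and $t_i\to\bar t_i$. Let $I:=\{i\mid\bar\lambda_i>0\}$. For $i\in I$ we have $d_i\to0$. Since $\partial F$ has a closed graph, (2.1)–(2.3) show that $\bar x$ satisfies (2.6) with $(\bar\lambda_i,\bar t_i)_{i\in I}$. This proves the first claim.

It follows that $\bar\Phi:=f+\sum_{i\in I}\bar\lambda_ig(\cdot,\bar t_i)$ has minimum value $f(\bar x)$ on $X$. Passing to the limit in the definition of a successor gives

$$g(\bar u,\bar t_i)\le\hat g_{L'}(\bar u,\bar t_i)\le0\qquad(i\in I).\tag{2.7}$$

Let $x=(1-s)\bar x+s\bar u$ with $s\in[0,1]$. By convexity, $f(x)\le f(\bar x)$ and $g(x,\bar t_i)\le0$ for $i\in I$. Since $\bar\Phi(x)\ge f(\bar x)$, all these inequalities are equalities, and $x$ minimizes $\bar\Phi$ on $X$. Hence the first two conditions in (2.6) hold at $x$.

In particular $g(\bar u,\bar t_i)=0$, so (2.7) and (2.2) give $\nabla_tg(\bar u,\bar t_i)\in N_T(\bar t_i)$. The function

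$$t\mapsto g(x,t)-(1-s)g(\bar x,t)-s\,g(\bar u,t)$$

is nonpositive on $T$ and vanishes at $\bar t_i$. Its gradient at $\bar t_i$ therefore lies in $N_T(\bar t_i)$. Since this set is a convex cone, $\nabla_tg(x,\bar t_i)\in N_T(\bar t_i)$. Thus $x\in\mathcal C$. ■

## 3 Algorithm and iteration bounds

In this section, we state the algorithm, prove finite termination, and then bound the number of iterations.

**Algorithm 1**

**Step 0:** *Choose $\gamma,\beta,L_1>0$ and a finite set $\overline E_0\subset T$. Set $L:=L_1$ and $r:=0$.*

**Step 1:** *Compute a basic KKT pair $(v^r,\lambda^r)$ of $\mathrm{SP}_L(\overline E_r)$. If none exists, or if the computed pair violates (2.4), double $L$ and repeat this step. Otherwise, let $E_r$ be the support of $\lambda^r$.*

**Step 2:** *If $g(v^r,t)\le\gamma$ for all $t\in T$, output $v^r$ and stop. Otherwise, choose any $t^r_{\rm new}\in T$ with $g(v^r,t^r_{\rm new})>\gamma$.*

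**Step 3:** *Choose any finite set $\overline E_{r+1}\subset T$ that contains $\{\tau_L(v^r,t)\mid t\in E_r\}\cup\{t^r_{\rm new}\}$. Increase $r$ by one and go to Step 1.*

The smallest choice in Step 3 has at most $n+1$ elements. Testing (2.4) takes one convex minimization over $X$. By Proposition 2.1, $L$ stays in $\mathcal L$, so at most $|\mathcal L|-1$ doublings occur in a whole run.

If $L_1>L_0$ and $\beta=(L_1-L_0)/2$, the test always succeeds. Consequently, every run of [8, Algorithm 1] with $L>L_0$ is a run of Algorithm 1, once its multipliers are made basic for the purpose of the analysis. All our upper bounds apply to that algorithm without modification.

For fixed $\beta$ and $L_1$, let $N(\gamma)$ be the supremum of the number of executions of Step 3. The supremum is taken over all initial sets and all choices in Steps 1–3. Write $\rho_r$ for the value of $\rho$ at iteration $r$, and put $\Delta_r:=f(v^{r+1})-f(v^r)$. The point $v^{r+1}$ is a successor of the $r$th state, and $g(v^{r+1},t^r_{\rm new})\le0$. Hence

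$$\Delta_r\ge\beta\rho_r^2,\qquad\|v^{r+1}-v^r\|>\gamma/M.\tag{3.1}$$

### 3.1 Finite termination without strict convexity

We replace strict convexity by the following condition. It holds if $f$ is strictly convex, and also if $\mathcal C$ is finite.

**Assumption B** *The set $\mathcal C$ contains no segment of positive length on which $f$ is constant.*

**Proposition 3.1** *Suppose that Assumptions A and B hold. For each $\varepsilon>0$ there is $\delta(\varepsilon)>0$ such that, for every state and every successor $u$ of it,*

$$f(u)-f(v)<\delta(\varepsilon)\ \Longrightarrow\ \|u-v\|<\varepsilon.$$

**Proof** Otherwise there are states and successors with $f(u)-f(v)\to0$ and $\|u-v\|\ge\varepsilon$. Then $\rho\to0$ by Proposition 2.2(ii). Applying Proposition 2.3 to a convergent subsequence contradicts Assumption B. ■

**Theorem 3.1** *Suppose that Assumptions A and B hold. Then $N(\gamma)<\infty$ for every $\gamma>0$, and the final state of every run satisfies*

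$$f^*-\Lambda\gamma\le f(v)\le f^*-\beta\rho^2.\tag{3.2}$$

*Every accumulation point of the outputs as $\gamma\to0$ is optimal for (1.1) and belongs to $\mathcal C$.*

**Proof** By (3.1) and Proposition 3.1, $\Delta_r\ge\delta(\gamma/M)$ in every iteration. Since $f$ is bounded on $X$, $N(\gamma)$ is finite. The inequalities (3.2) follow from Proposition 2.2(iii) with $S=T$ and from Proposition 2.2(ii). The last claim follows from (3.2), the stopping rule and Proposition 2.3. ■

### 3.2 Logarithmic bound under regularity

We first rewrite (2.6) as a square system of Lipschitz equations. Let $Q(w):=\operatorname{argmin}_x\{F(x)+\frac12\|x-w\|^2\}$. The maps $Q$, $I-Q$, $P$ and $I-P$ are nonexpansive, and Minty's parametrization reads

$$\xi\in\partial F(x)\iff x=Q(x+\xi),\qquad\nu\in N_T(t)\iff t=P(t+\nu).$$

For $w\in\mathbb R^n$ and $s\in\mathbb R^m$, define

$$a(w,s):=\nabla_xg(Qw,Ps),\qquad b(w,s):=g(Qw,Ps),\qquad h(w,s):=\nabla_tg(Qw,Ps)-(s-Ps).$$

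For $0\le q\le n$ and $z=(w,\mu,s_1,\dots,s_q)\in\mathbb R^{n+q+qm}$, define

$$\Psi_q(z):=\Big(w-Qw+\sum_{j=1}^q\mu_ja(w,s_j),\ \big(b(w,s_j)\big)_{j=1}^q,\ \big(h(w,s_j)\big)_{j=1}^q\Big).$$

Let $\Omega_q$ be the open set of those $z$ for which $Ps_1,\dots,Ps_q$ are distinct.

**Definition 3.1** *Problem (1.1) is regular if, for each $0\le q\le n$, every zero $z\in\Omega_q$ of $\Psi_q$ with $\mu\ge0$ has the following properties.*

(R1) *$\mu_j>0$ for all $j$.*

(R2) *$Q$ is differentiable at $w$, and $a,b,h$ are differentiable at each $(w,s_j)$.*

(R3) *Each matrix $D_sh(w,s_j)$ is nonsingular.*

(R4) *The matrix $D\Psi_q(z)$ is nonsingular.*

For twice differentiable data at interior points, this means strict complementarity together with nonsingularity of $\nabla^2_{tt}g$ and of the Jacobian of the system (2.6). These are familiar nondegeneracy conditions, imposed here at all pseudo-solutions.

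The next proposition is an error bound. Several working indices may approach the same limit, so we merge each cluster into one index. Related clustering arguments appear in [7, 11, 15].

**Proposition 3.2** *Suppose that Assumption A holds and that (1.1) is regular. Then $\mathcal C$ is finite and nonempty. Moreover, there is $\kappa>0$ such that every state admits a point $\bar x\in\mathcal C$ with*

$$\|v-\bar x\|\le\kappa\rho,\qquad|f(v)-f(\bar x)|\le\kappa\rho^2.\tag{3.3}$$

**Proof** Consider a sequence of states with $\rho\to0$ and $v\to\bar x$. We first prove that, along a subsequence,

$$\|v-\bar x\|=O(\rho),\qquad f(v)-f(\bar x)=O(\rho^2).\tag{3.4}$$

The symbols $O$ and $o$ refer to this subsequence.

*Clusters.* We may assume that $L$ and $p$ are constant and that all $\lambda_i,t_i,d_i$ converge. Let $I_0$ be the set of $i$ with $\lim d_i\ne0$. Then $\lambda_i=O(\rho^2)$ for $i\in I_0$. Let $\bar t_1,\dots,\bar t_q$ be the distinct limits of the remaining $t_i$, and let $I_1,\dots,I_q$ be the corresponding groups. Note that $q\le n$. Put

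$$w:=v+\xi,\qquad\nu_i:=\nabla_tg(v,t_i)-Ld_i,\qquad s_i:=t_i^++\nu_i,\qquad\mu_j:=\sum_{i\in I_j}\lambda_i.$$

By (2.1) and (2.3), we have $Qw=v$ and $Ps_i=t_i^+$. Let $\bar w$ and $\bar\mu$ be the limits of $w$ and $\mu$. For $i\in I_j$, the vector $s_i$ tends to $\bar s_j:=\bar t_j+\bar\nu_j$, where $\bar\nu_j:=\nabla_tg(\bar x,\bar t_j)$.

Assumption A(ii) and $\hat g_L(v,t_i)=0$ give

$$h(w,s_i)=O(\|d_i\|),\qquad b(w,s_i)=O(\|d_i\|^2).\tag{3.5}$$

Also $a(w,s_i)-\nabla_x\hat g_L(v,t_i)=O(\|d_i\|)$ by (2.1), and $\sum_i\lambda_i\|d_i\|\le\sqrt\Lambda\,\rho$. Hence (2.3) yields

$$w-Qw+\sum_{i\notin I_0}\lambda_ia(w,s_i)=O(\rho).\tag{3.6}$$

Passing to the limit shows that $\bar z:=(\bar w,\bar\mu,\bar s_1,\dots,\bar s_q)\in\Omega_q$ is a zero of $\Psi_q$ with $\bar\mu\ge0$. Thus (R1)–(R4) hold at $\bar z$.

*Distance.* Put $e:=\|w-\bar w\|$, and put $\omega_i:=\lambda_i/\mu_j$ for $i\in I_j$. By (R1),

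$$\sum_{i\in I_j}\omega_i\|d_i\|^2=O(\rho^2).\tag{3.7}$$

By (R3), the Lipschitz continuity of $h$ and (3.5), we have $\|s_i-\bar s_j\|=O(\|h(\bar w,s_i)\|)=O(\|d_i\|+e)$. Therefore

$$\sum_{i\in I_j}\omega_i\|s_i-\bar s_j\|^2=O(\rho^2+e^2).\tag{3.8}$$

Let $\hat s_j:=\sum_{i\in I_j}\omega_is_i$. Expand each $\psi\in\{a,b,h\}$ to first order at $(\bar w,\bar s_j)$, as (R2) permits. The affine terms cancel in the following difference, so

$$\psi(w,\hat s_j)-\sum_{i\in I_j}\omega_i\psi(w,s_i)=o\Big(e+\sum_{i\in I_j}\omega_i\|s_i-\bar s_j\|\Big)=o(\rho+e).$$

Together with (3.5)–(3.7), this shows that $z:=(w,\mu,\hat s_1,\dots,\hat s_q)$ satisfies $\Psi_q(z)=O(\rho)+o(e)$. Since $z\to\bar z$, (R4) gives

$$e\le\|z-\bar z\|=O(\|\Psi_q(z)\|)=O(\rho)+o(e).$$

Hence $\|v-\bar x\|\le e=O(\rho)$.

*Objective value.* Let $\bar\xi:=\bar w-\bar x$. Then $\bar\xi=-\sum_j\bar\mu_j\nabla_xg(\bar x,\bar t_j)\in\partial F(\bar x)$. The subgradient inequalities at $\bar x$ and $v$ give

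$$0\le f(v)-f(\bar x)-\bar\xi^\top(v-\bar x)\le(\xi-\bar\xi)^\top(v-\bar x)\le e^2.\tag{3.9}$$

For $i\in I_j$, the inclusions $\bar\nu_j\in N_T(\bar t_j)$ and $\nu_i\in N_T(t_i^+)$ similarly give

$$0\ge\bar\nu_j^\top(t_i^+-\bar t_j)\ge(\bar\nu_j-\nu_i)^\top(t_i^+-\bar t_j)\ge-\|s_i-\bar s_j\|^2.$$

Now expand $g(v,t_i^+)$ at $(\bar x,\bar t_j)$, where $g$ vanishes. The last display and (3.5) yield

$$\nabla_xg(\bar x,\bar t_j)^\top(v-\bar x)=O\big(\|d_i\|^2+e^2+\|s_i-\bar s_j\|^2\big).$$

Averaging with the weights $\omega_i$ and using (3.7) and (3.8), we see that the left side is $O(\rho^2)$. Hence $\bar\xi^\top(v-\bar x)=O(\rho^2)$, and (3.9) completes the proof of (3.4).

*Conclusion.* If $\mathcal C$ were infinite, it would contain a convergent sequence of distinct points. These belong to states with $\rho=0$, which contradicts (3.4). So $\mathcal C$ is finite. Assumption B follows, and $\mathcal C$ is nonempty by Theorem 3.1.

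Suppose that, for each integer $k\ge1$, some state admits no $\bar x\in\mathcal C$ satisfying (3.3) with $\kappa=k$. Since $X$ and $f(X)$ are bounded, $\rho\to0$ along these states. On a subsequence $v\to\bar x$, and $\bar x\in\mathcal C$ by Proposition 2.3. This again contradicts (3.4). ■

The iterates may slow down near an infeasible pseudo-solution and later leave it. The following counting argument accounts for all such episodes at once.

**Proposition 3.3** *Let $\mathcal V\subset\mathbb R$ be finite, and let $R,K>0$ and $0<\zeta\le1$. Suppose that a run satisfies $\Delta_r\le R$ and $\operatorname{dist}(f(v^r),\mathcal V)\le K\Delta_r^\zeta$ whenever $\Delta_r$ is defined. Then, for each $\varepsilon>0$, the number of $r$ with $\Delta_r\ge\varepsilon$ is at most*

$$|\mathcal V|\sum_{j\ge0:\ 2^j\varepsilon\le R}\big(1+4K(2^j\varepsilon)^{\zeta-1}\big).$$

*As $\varepsilon\to0$, this is $O(\log(1/\varepsilon))$ if $\zeta=1$, and $O(\varepsilon^{\zeta-1})$ if $\zeta<1$.*

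**Proof** Consider the indices $r$ with $2^j\varepsilon\le\Delta_r<2^{j+1}\varepsilon$. Since $f(v^r)$ is nondecreasing in $r$, their values $f(v^r)$ are at least $2^j\varepsilon$ apart. These values lie in $|\mathcal V|$ intervals, each of length at most $4K(2^j\varepsilon)^\zeta$. Counting them and summing over $j$ gives the bound. ■

We can now prove the main theorem.

**Theorem 3.2** *Suppose that Assumption A holds and that (1.1) is regular. Then there is a constant $C$, depending only on the problem, $\beta$ and $L_1$, such that*

$$N(\gamma)\le C\log(2/\gamma)\qquad(0<\gamma\le1).$$

*Moreover, every output lies within distance $C\sqrt\gamma$ of the optimal set of (1.1).*

**Proof** Since $\mathcal C$ is finite, Assumption B holds. Let $\bar x^r\in\mathcal C$ be a point given by (3.3) for the $r$th state, and put $\mathcal V:=f(\mathcal C)$. By (3.1),

$$\operatorname{dist}(f(v^r),\mathcal V)\le(\kappa/\beta)\Delta_r.\tag{3.10}$$

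Choose $\varepsilon>0$ such that distinct points of $\mathcal C$ are more than $3\varepsilon$ apart. Put

$$\delta_0:=\min\{\delta(\varepsilon),\ \beta\varepsilon^2/\kappa^2\},\qquad c_0:=\min\{\delta_0,\ \beta/(2\kappa^2M^2)\}.$$

We claim that any two consecutive increments satisfy

$$\Delta_r+\Delta_{r+1}\ge c_0\gamma^2.\tag{3.11}$$

This is clear if their sum is at least $\delta_0$. Otherwise, by Proposition 3.1, (3.1) and (3.3), each of

$$\|\bar x^r-v^r\|,\qquad\|v^r-v^{r+1}\|,\qquad\|v^{r+1}-\bar x^{r+1}\|$$

is at most $\varepsilon$. Hence $\bar x^r=\bar x^{r+1}$, and so

$$\gamma/M<\|v^{r+1}-v^r\|\le\kappa(\rho_r+\rho_{r+1})\le\kappa\sqrt{2(\Delta_r+\Delta_{r+1})/\beta}.$$

This proves (3.11).

By (3.11), a run with $N$ increments has at least $\lfloor N/2\rfloor$ increments of size at least $c_0\gamma^2/2$. Proposition 3.3 with $\zeta=1$ and (3.10) therefore give

$$N(\gamma)\le4|\mathcal V|\,(1+4\kappa/\beta)\log_2(1/\gamma)+O(1).$$

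Finally, by (3.2) and (3.3), the output lies within $\kappa\sqrt{\Lambda\gamma/\beta}$ of some $\bar x\in\mathcal C$. This point satisfies $\max_Tg(\bar x,\cdot)\le\gamma+M\kappa\sqrt{\Lambda\gamma/\beta}$. Since $\mathcal C$ is finite, $\bar x$ is feasible, and hence optimal, for all sufficiently small $\gamma$. The other values of $\gamma$ are covered by enlarging $C$. ■

Theorem 3.2 also covers the scheme of [8, Algorithm 3] with nonincreasing tolerances $\gamma_k$, when each stage resumes from the last state of the previous one. Indeed, stages $0,\dots,k$ together form a run with tolerance $\gamma_k$. Their total number of exchanges is thus $O(\log(1/\gamma_k))$.

### 3.3 Bound for analytic problems without regularity

We next replace Proposition 3.2 by a Łojasiewicz inequality, following a standard approach to descent methods [1].

**Theorem 3.3** *Suppose that Assumption A holds, that $X$ and $T$ are semialgebraic, that $f$ and $g$ are real analytic near $X$ and $X\times T$, and that $f$ is strongly convex on $X$. Then $N(\gamma)=O(\gamma^{-\alpha})$ as $\gamma\to0$, for some $\alpha<1$ depending on the problem.*

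**Proof** For $1\le p\le n$, let $W_p:=[0,\sqrt\Lambda]^p\times T^p$ and

$$\Theta_p(\eta,t_1,\dots,t_p):=\min_{x\in X}\Big\{f(x)+\sum_i\eta_i^2g(x,t_i)\Big\}.$$

The function being minimized remains strongly convex for parameters near $W_p$. Hence $\Theta_p$ is continuously differentiable there by Danskin's theorem. Its restriction to $W_p$ is globally subanalytic, because that class is closed under first-order definitions.

We use [3, Theorem 3.1]. It states that a subanalytic function $\psi$ with closed domain, continuous on that domain, satisfies $|\psi-\psi(\bar y)|^\theta\le K\operatorname{dist}(0,\partial\psi)$ near each critical point $\bar y$, for some $\theta<1$ and $K>0$. Here $\partial$ is the limiting subdifferential. Near a noncritical point such an inequality is immediate.

Apply this to $-\Theta_p$ restricted to $W_p$, and cover each $W_p$ by finitely many such neighborhoods. After enlarging the exponents and constants, we obtain a finite set $\mathcal V$, an exponent $\theta\in(1/2,1)$ and $K>0$ such that

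$$\operatorname{dist}(\Theta_p(y),\mathcal V)^\theta\le K\operatorname{dist}\big(\nabla\Theta_p(y),N_{W_p}(y)\big)\qquad(y\in W_p,\ 1\le p\le n).\tag{3.12}$$

We add $\min_Xf$ to $\mathcal V$ to cover the states with $p=0$.

Consider an iteration, and write $v=v^r$, $u=v^{r+1}$ and $\Delta=\Delta_r$. The constants below do not depend on the run, $r$ or $\gamma$. Let $\tilde x$ minimize $\Phi$ on $X$. Proposition 2.2(ii) and $g(v,t_i^+)=O(\|d_i\|^2)$ give

$$\Phi(u)-\Phi(\tilde x)\le\Delta,\qquad\Phi(v)-\Phi(\tilde x)\le\sum_i\lambda_ig(v,t_i^+)=O(\rho^2)=O(\Delta).$$

By strong convexity, both $u$ and $v$ lie within $O(\sqrt\Delta)$ of $\tilde x$. Hence (3.1) gives $\Delta\ge c_1\gamma^2$ for a constant $c_1>0$.

At $y=((\sqrt{\lambda_i})_i,(t_i^+)_i)\in W_p$, we have $\Theta_p(y)=\Phi(\tilde x)$ and

$$\partial_{\eta_i}\Theta_p(y)=2\sqrt{\lambda_i}\,g(\tilde x,t_i^+)=O(\sqrt\Delta),$$

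$$\nabla_{t_i}\Theta_p(y)=\lambda_i\nabla_tg(\tilde x,t_i^+)=\lambda_i\big(\nabla_tg(v,t_i)-Ld_i\big)+O(\sqrt\Delta).$$

By (2.1), the right side of (3.12) is therefore $O(\sqrt\Delta)$. Since $0\le\Phi(\tilde x)-f(v)\le\Delta$, we obtain $\operatorname{dist}(f(v),\mathcal V)=O(\Delta^{1/(2\theta)})$. Proposition 3.3 with $\zeta=1/(2\theta)$ and $\varepsilon=c_1\gamma^2$ proves the theorem with $\alpha=2-1/\theta$. ■

## 4 Genericity of regularity

In this section, we show that Theorem 3.2 applies to almost all problems. No smoothness of $f$, $X$ or $T$ is needed. The use of Minty's parametrization for genericity comes from [4, 5]; we combine it with a parametric transversality argument.

Besides Rademacher's theorem, we use two facts about a locally Lipschitz map between Euclidean spaces of equal dimension [6, Chapter 3]. It sends null sets to null sets. By the area formula, it also sends the set of points where its derivative exists and is singular to a null set.

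Let $\Pi$ be the space of real polynomials on $\mathbb R^m$ of degree at most $2n$.

**Theorem 4.1** *Suppose that Assumption A holds. For Lebesgue almost every $(c,\varphi)\in\mathbb R^n\times\Pi$, the problem*

$$\underset{x\in X}{\text{minimize}}\ \ f(x)+c^\top x\qquad\text{subject to}\quad g(x,t)+\varphi(t)\le0\quad\forall t\in T$$

*is regular. In particular, the conclusions of Theorem 3.2 hold for almost every $(c,\varphi)$ with $\max_T\varphi<\sigma$.*

**Proof** Fix $q\in\{0,\dots,n\}$, and write $y=(c,\varphi)$ and $t_j=Ps_j$. The proximal map of the perturbed objective is $w\mapsto Q(w-c)$. Translating $w$ by $c$ does not affect (R1)–(R4), and it turns the perturbed system into

$$\Psi(z,y):=\Psi_q(z)+B(z)y=0,\qquad B(z)y:=\big(c,\ (\varphi(t_j))_j,\ (\nabla\varphi(t_j))_j\big).$$

For $z\in\Omega_q$, the matrix $B(z)$ has full row rank. Indeed, the product of $\prod_{k\ne j}\|t-t_k\|^2$ with an affine function belongs to $\Pi$. It has zero value and gradient at each $t_k$ with $k\ne j$, while its value and gradient at $t_j$ can be prescribed.

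Thus $\Omega_q$ is covered by finitely many open sets, on each of which a fixed maximal square submatrix $B'(z)$ is invertible. We work on one such set, and split $y=(y',y'')$ and $B=(B',B'')$ accordingly. Then $\Psi(z,y)=0$ if and only if $y=\Gamma(z,y'')$, where

$$\Gamma(z,y''):=\Big(-B'(z)^{-1}\big(\Psi_q(z)+B''(z)y''\big),\ y''\Big).$$

The map $\Gamma$ is locally Lipschitz between spaces of equal dimension. By the two facts above, it suffices to prove the following for almost every $(z,y'')$, with $y=\Gamma(z,y'')$:

(a) all $\mu_j$ are nonzero and (R2) holds;

(b) $\Gamma$ is differentiable, and (R4) holds if $D\Gamma$ is nonsingular;

(c) (R3) holds.

By the theorems of Rademacher and Fubini, almost every $z$ has the following properties. All $\mu_j$ are nonzero, $Q$ is differentiable at $w$, $P$ is differentiable at each $s_j$, and the unperturbed maps $a,b,h$ are differentiable at each $(w,s_j)$. Fix such a $z$. Then (a) holds and $\Gamma$ is differentiable, for every $y''$.

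Let $\Gamma'$ be the first block of $\Gamma$. Differentiating $\Psi(z,\Gamma(z,y''))=0$ gives $D_z\Psi=-B'(z)D_z\Gamma'$. Since $\det D\Gamma=\det D_z\Gamma'$, (b) follows.

For (c), fix $j$ and put $J:=DP(s_j)$. The matrix in (R3) is $H=A-(I-J)$, where $A$ is the derivative at $s_j$ of

$$s\mapsto\nabla_tg(Qw,Ps)+\nabla\varphi(Ps).$$

For our fixed $z$, $\det H$ is a polynomial in $y''$. We show that it is not identically zero.

Start from any $y$ with $\Psi(z,y)=0$. The polynomial $\varphi_0(t):=\prod_k\|t-t_k\|^2$ lies in $\Pi$ and satisfies $B(z)(0,\varphi_0)=0$. Its Hessian at $t_j$ is a positive multiple of the identity. By adding a multiple of $\varphi_0$ to $\varphi$, we can therefore keep $\Psi(z,y)=0$ and replace $H$ by $H-\theta J$, for any real $\theta$.

Since $\nabla_tg$ and $\nabla\varphi$ are Lipschitz on $T$, there is $K$ with $\|Au\|\le K\|Ju\|$ for all $u\in\mathbb R^m$. Since $P$ is firmly nonexpansive, $(Ju)^\top(u-Ju)\ge0$. If $\theta>K$ and $(H-\theta J)u=0$, then

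$$0=(Ju)^\top(H-\theta J)u\le(K-\theta)\|Ju\|^2.$$

Hence $Ju=0$. This gives $Au=0$, and then $u=0$. So $H-\theta J$ is nonsingular.

It follows that $\det H\ne0$ for almost every $y''$. The exceptional set of $(z,y'')$ is Borel, so Fubini's theorem gives (c). Taking the finite union over the open sets and over $q$ proves the first assertion. The second follows because the perturbed problem satisfies Assumption A when $\max_T\varphi<\sigma$. ■

## 5 Lower bounds and examples

In this section, we compare Algorithm 1 with the traditional exchange method and examine the sharpness of our results. The traditional method takes an optimum $v^r$ of $\mathrm{SP}_{\rm ex}(\overline E_r)$ and performs Step 2. It then forms $\overline E_{r+1}$ from $t^r_{\rm new}$ and a subset of $\overline E_r$, possibly all of it.

**Theorem 5.1** *Suppose that Assumption A holds, that $\overline E_0\ne\emptyset$, and that $\mathrm{SP}_{\rm ex}(\overline E_0)$ has optimal value $f_0<f^*$. For every $\gamma>0$ and every rule for selecting optima and discarding indices, the violated indices can be chosen so that the traditional method makes at least*

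$$\frac{f^*-f_0}{2\Lambda\gamma}-\frac12$$

*exchanges.*

**Proof** In a nonterminal iteration, $g(v^r,\cdot)$ is nonpositive on the nonempty set $\overline E_r$ and exceeds $\gamma$ somewhere on $T$. Since $T$ is connected, we can choose $t^r_{\rm new}$ with $\gamma<g(v^r,t^r_{\rm new})\le2\gamma$. Proposition 2.2(iii) with $S=\overline E_{r+1}$ then gives $f(v^{r+1})\le f(v^r)+2\Lambda\gamma$. If the method stops after $N$ exchanges, the same proposition with $S=T$ gives

$$f^*\le f(v^N)+\Lambda\gamma\le f_0+(2N+1)\Lambda\gamma.\qquad\blacksquare$$

The first example shows that the logarithm in Theorem 3.2 is sharp and that regularity cannot simply be omitted.

**Example 1** Let $X=T=[-1,1]$, $f(x)=(x+2)^2$ and $g(x,t)=-t^k-x$, where $k\in\{2,4\}$. Take $L_1=2k^2$ and $\beta=k^2/2$. Since $L_0=k(k-1)$, no doubling occurs. Define

$$t_0:=\tfrac12,\qquad t_{r+1}:=t_r-t_r^{k-1}/(2k).$$

If $\overline E_r=\{t_r\}$, then $v^r=-t_r^k+t_r^{2k-2}/4$ and $\tau_L(v^r,t_r)=t_{r+1}$. By (2.5), $g(v^r,t_{r+1})\ge t_r^{2k-2}/8$. As long as this bound exceeds $\gamma$, we may take $t^r_{\rm new}=t_{r+1}$ and $\overline E_{r+1}=\{t_{r+1}\}$. Retaining $t_r$, as in [8], gives the same iterates.

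For $k=2$, the problem is regular. Indeed, the only zero of $\Psi_0$ is $w=-1$, near which $Q$ is constant. The only zero of $\Psi_1$ is $(w,\mu,s)=(4,4,0)$, where $D_sh=-2$ and $\det D\Psi_1=2/3$. Here $t_r=\frac12(3/4)^r$, so $N(\gamma)=\Theta(\log(1/\gamma))$.

For $k=4$, we have $t_{r+1}^{-2}\le t_r^{-2}+1$, and hence $t_r^2\ge1/(r+4)$. Thus $N(\gamma)\ge(8\gamma)^{-1/3}-4$.

The second example shows that Assumption B cannot be omitted from Theorem 3.1.

**Example 2** Let $X=T=[-1,1]$, $f\equiv0$ and $g(x,t)=tx-\frac12$. Take $L_1=1$, $\beta=\frac12$ and $\gamma<\frac12$. Then $v^r=t^r_{\rm new}=(-1)^r$, $\lambda^r=0$ and $\overline E_r=\{(-1)^{r+1}\}$ define an infinite run.

## 6 Conclusion

We have shown that, under Assumption A and a generic regularity condition, the exchange method with a refined subproblem stops after $O(\log(1/\gamma))$ iterations for every choice of violated indices. The traditional method has no such guarantee unless its initial relaxation is already exact. Our analysis also addresses the two questions raised at the end of [8]: it weakens the convexity assumptions, and it gives a rule for choosing $L$.

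Two questions remain open. The first is to estimate the constant in Theorem 3.2 under a random perturbation of a given size. The second is whether the exponent in Theorem 3.3 can be bounded away from one uniformly over all problems.
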